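# Finding Some of the Defectives in Stochastic Threshold Group Testing: A Square-Root Law for Growing Thresholds

Claude

*Autonomous unpublished manuscript*

***Abstract*—In stochastic threshold group testing, $K$ of $n$ items are defective. A pool tests negative when it holds at most $\ell$ defectives, positive when it holds at least $u$, and as a fair coin otherwise. We determine how many tests it takes to name just $L$ of the defectives. Let the defective set be uniformly random, with known size $K=\mathcal O(n^\beta)$ for a constant $\beta<1$, and let $\ell\to\infty$, $u=o(K)$ and $L\le K/2$. For any fixed error probability and any fixed number $r$ of stages, the optimal number of tests is $\Theta\big(L\log n+(\sqrt{\ell L}\,\log n)^{1/r}\big)$. It is attained with decoding time nearly linear in the number of tests. Thus the square-root overhead of early algorithms, which is avoidable when all defectives are sought, is necessary for finding one non-adaptively. If in addition $L\to\infty$, $L=o(\ell)$ and $\sqrt{uL}=o(\log n/\log\log n)$, we obtain the exact leading constant for non-adaptive testing with vanishing error and unrestricted decoding time, for every gap. Without a gap, the answer is about $2.78\sqrt{\ell L}\,\ln(n/K)$.**

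## I. Introduction

Group testing locates defective items by testing pools rather than individuals [1]. In the threshold model [2], a test responds reliably only when its pool holds enough defectives. In the stochastic version [3], a count strictly between the thresholds $\ell$ and $u$ produces a random result.

The first non-adaptive algorithms for the stochastic model paid a price for large thresholds. Chan et al. [3] used $\mathcal O(\sqrt\ell K\log n)$ tests. The sub-linear time algorithm of Reisizadeh, Abdalla and Pedarsani [4] used $\Theta(\sqrt uK\log^3n)$. In both, the square root is the cost of guessing a pool whose count sits exactly at a threshold. Cheng, Jaggi and Zhou [5] later recovered all $K$ defectives from $\mathcal O(K\log n)$ tests, which makes the square root look like an artifact.

We show that it is a real cost, shared among the defectives being recovered. It becomes visible when fewer than $\ell$ of them are wanted.

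### A. Our Contributions

We assume a uniformly random defective set of known size $K=\mathcal O(n^\beta)$, with $\ell=\omega(1)$ and $u=o(K)$. The task is to output $L\le K/2$ items, all defective. The algorithm is free to choose which ones.

Theorem 1 shows that, for fixed error probability and a fixed number $r$ of stages, the optimal number of tests is
$$
\Theta\Big(L\log n+\big(\sqrt{\ell L}\,\log n\big)^{1/r}\Big). \tag{1}
$$
The lower bound covers all randomized designs and all decoders. The matching algorithm decodes its $t$ tests in time $\mathcal O(t\log n)$. Non-adaptively, one defective costs $\Theta(\sqrt\ell\log n)$ tests, and the cost grows as $\sqrt L$ until $L$ reaches $\ell$. When $\ell$ is polynomial in $n$, every additional stage gives a polynomial saving in finding one defective.

Theorem 2 gives the exact non-adaptive constant for vanishing error and every gap. It needs the further assumptions $L=\omega(1)$, $L=o(\ell)$ and $\sqrt{uL}=o(\log n/\log\log n)$, and its decoder is exhaustive.

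The main obstacle in both converses is that the decoder picks its $L$ items after seeing the results. The picked items can be highly atypical, so the usual bound on the information about a fixed subset does not apply.

### B. Related Work

For recovery of the whole defective set, [5] gives the optimal order. Leading constants for noiseless threshold tests are studied in [6], [7], and for selectable thresholds in [8].

Ahlswede, Deppe and Lebedev [9] studied finding one defective adaptively, including with threshold tests. For classical tests, the problem of finding $L$ defectives is treated in [10], [11]. There, with $K$ known, $\Theta(L\log(n/K))$ randomized non-adaptive tests are optimal. An exponent $1/r$ also appears in [12], for deterministic classical search with an unknown number of defectives.

For our problem we know of no earlier lower bound beyond the counting bound $\Omega(L\log(n/K))$. Applying the designs of [3] and [5] to part of the population suggests $\sqrt\ell L\log n$ and $(L+\ell)\log n$ tests, respectively. At $L=\sqrt\ell$, both are of order $\ell\log n$, the counting bound is of order $\ell^{1/2}\log n$, and (1) gives $\ell^{3/4}\log n$.

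Our algorithm builds on several earlier ideas: reference pools [3], bundles of tests with a random check [4], correlation decoding [5], coded signatures [13], [14], and the pairwise independent sampling familiar from the Goldreich–Levin algorithm [15]. The multi-stage converse is in the spirit of the noise stability of threshold functions [16]. Theorem 2 uses a form of wringing [17] and a decoder based on information densities, as in [18].

### C. Notation

Logarithms are natural, and $[n]=\{1,\dots,n\}$. We write $h$ for the binary entropy function, $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $\pi_\mu$ for the Poisson mass function with mean $\mu$. The letter $C$ denotes constants that may change from line to line. Constants may depend on $\beta$, $r$ and the error probability $\delta$.

A *Bernoulli sum* is a sum of independent $\{0,1\}$-valued variables. For such sums we use the Bernstein and Berry–Esseen inequalities and the local limit theorem (see [19]): if the mean is $\mu$ and the variance is $s^2$, then
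$$
\sup_v\big|\Pr[S=v]-s^{-1}\varphi((v-\mu)/s)\big|\le C/s^2. \tag{2}
$$
Poisson variables also satisfy (2).

## II. Problem Statement

The defective set $D$ is a uniformly random $K$-subset of $[n]$. A pool $T\subseteq[n]$ has count $S=|T\cap D|$, and its test is positive with probability
$$
f(S)=\begin{cases}0,&S\le\ell,\\ 1/2,&\ell<S<u,\\ 1,&S\ge u,\end{cases}
$$
using a fresh coin for each test. We write $W(1|S)=f(S)$ and $W(0|S)=1-f(S)$. The parameters $n,K,\ell,u$ are known. As $n\to\infty$, we assume throughout that
$$
K=\mathcal O(n^\beta)\ \text{ for a fixed }\beta\in(0,1),\qquad \ell=\omega(1),\qquad \ell<u=o(K),\qquad 1\le L\le K/2. \tag{3}
$$

An $r$-stage algorithm chooses the pools of each stage from its own randomness and the results of earlier stages. The case $r=1$ is non-adaptive. The algorithm succeeds if it outputs $L$ distinct items of $D$. Let $t_r(L,\delta)$ be the smallest $t$ for which some $r$-stage algorithm always uses at most $t$ tests and succeeds with probability at least $1-\delta$.

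## III. Main Results

We first describe the algorithm. We then prove its optimality in Theorem 1 and determine the leading constant in Theorem 2.

### A. Padded Bundle Algorithm

The algorithm decodes a *cell* holding about $\lambda$ defectives by adding a *padding* that raises the count to about $\ell$. The padding only has to be right to within $\sqrt\lambda$, and this tolerance produces the square-root law.

Fix a constant $\eta>0$ that is small in terms of $\delta$ and $r$. We may assume that $L$ exceeds a large constant, since this changes (1) by a constant factor. Put
$$
\rho=n/K,\qquad \lambda=\min(L,\ell),\qquad m=\big\lceil(\sqrt{\ell L}\,\log n)^{1/r}\big\rceil .
$$

*Search stages.* Let $P(x)=\{j\in[n]:j\le x\}$, and let $x^*$ be the $(\ell+1)$th smallest defective. Start with an interval $\ell\rho\pm C\sqrt\ell\,\rho$. By Chebyshev's inequality, it contains $x^*$ with probability at least $1-\eta$.

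Each of the first $r-1$ stages shrinks the current interval $(x_0,x_0+\Delta]$ as follows. Let $k_0=\lceil\log_2(1/\eta)\rceil$ and $x_k=x_0+k\Delta/m$. Test $P(x_k)$ for $k=1,\dots,m+k_0$. If the first positive result is at $k$, continue with $(x_{k-k_0},x_k]$. If there is none, give up.

Prefixes ending before $x^*$ are always negative, and each other prefix is positive with probability at least $1/2$. Hence a stage loses $x^*$ with probability at most $\eta$.

*Paddings and cells.* Cover the final interval by a grid of spacing $\rho\sqrt\lambda$. For each grid point $x$, take $P(x-\lambda\rho/2)$ as a padding. The number of paddings is
$$
M=\mathcal O\big(1+\sqrt{\ell/\lambda}\;m^{1-r}\big). \tag{4}
$$
From the end of $[n]$, cut $\lceil 3L/(2\lambda)\rceil$ disjoint cells of $\lfloor\lambda\rho\rfloor$ items each. By (3), they avoid all paddings. Split each cell into $\lceil\lambda/\eta\rceil$ *buckets* of nearly equal size.

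*Signatures.* There are binary codes of constant rate that correct a constant fraction $\eta_0\le1/4$ of errors in linear time [20]. Give each item $j$ a signature $w(j)\in\{0,1\}^{2N_0}$, where $N_0=\Theta(\log n)$ and $N_0\ge24\log n$. Its first half encodes $j$ in such a code. Its second half is an independent uniform check string.

*Last stage.* Every pair of a cell and a padding gets a *bundle* of $2N_0$ blocks. Each block has $2^d=\Theta(\lambda)$ tests, indexed by $a\in\mathbb F_2^d$. For each block and each bucket $b$, draw fresh uniform $z_b\in\mathbb F_2^d$ and $s_b\in\mathbb F_2$. Test $a$ of block $k$ contains the padding and, from each bucket $b$, the items $j$ satisfying
$$
w_k(j)=\langle a,z_b\rangle+s_b .
$$

*Decoding.* From the results $(y_a)$ of block $k$, compute
$$
\Sigma_b=2^{-d}\sum_a(-1)^{\langle a,z_b\rangle+s_b}\,y_a
$$
for all buckets, using one fast Walsh–Hadamard transform. Estimate bit $k$ of bucket $b$ as $0$ if $\Sigma_b\ge0$, and as $1$ otherwise.

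Decode the first half of each estimated signature to an item $j$. Accept $j$ if it lies in that bucket and its check string is within distance $N_0/4$ of the second half. Output any $L$ accepted items.

For the analysis, let $C_1$ be a large constant depending on $\eta$. A padding is *centered* if its count is within $C_1\sqrt\lambda$ of $\ell-\lambda/2$. Let $n_b$ be the number of defectives in bucket $b$. A defective is *good* if it is alone in its bucket and its cell satisfies
$$
\Big|\sum_bn_b-\lambda\Big|\le C_1\sqrt\lambda,\qquad \sum_{b:\,n_b\ge2}n_b^2\le\lambda/4 .
$$

**Lemma 1.** *Let $2^d/\lambda$ exceed a sufficiently large constant. A bundle with a centered padding accepts any given good defective of its cell with probability $1-o(1)$. The probability that any bundle accepts a non-defective item is $o(1)$.*

*Proof:* Fix $D$, the paddings and the signatures. Consider a good defective $j$ in bucket $b$, and a block $k$. If $X_a$ indicates that test $a$ contains $j$, then
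$$
(-1)^{w_k(j)}\Sigma_b=2^{-d}\sum_a(2X_a-1)y_a. \tag{5}
$$
Let $S'$ count the other defectives in test $a$. It is independent of the fair bit $X_a$, so each summand has mean
$$
\tfrac12\,\mathbb E[f(S'+1)-f(S')]\ge\tfrac14\Pr[S'=\ell].
$$

The count $S'$ is a constant plus two independent terms. The singleton buckets contribute $\mathrm{Bin}(N_1,1/2)$ with $\lambda/2\le N_1\le2\lambda$. The other buckets contribute a term of variance at most $\lambda/16$. Moreover, $\mathbb ES'=\ell+\mathcal O(\sqrt\lambda)$. Applying Chebyshev's inequality to the second term and (2) to the first gives $\Pr[S'=\ell]=\Omega(\lambda^{-1/2})$.

For $a\ne a'$, the values of a random affine function at $a$ and $a'$ are independent. Thus the summands in (5) are pairwise independent, and (5) has variance at most $2^{-d}$. The estimated bit is therefore wrong with probability $\mathcal O(\lambda2^{-d})\le\eta_0/2$. The blocks are independent, so with probability $1-o(1)$ each half of the signature has at most $\eta_0N_0$ errors. Then $j$ is accepted.

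For the second claim, the check string of a non-defective item is independent of all estimated signatures. It passes a given check with probability at most $e^{-N_0/8}\le n^{-3}$. There are at most $nM\le n^2$ such checks to consider. ■

### B. Analysis

The converse rests on the fact that few stages cannot produce many pools with counts near a threshold. We begin with an elementary estimate.

**Lemma 2.** *Draw $k$ items without replacement from $n'\ge2k$ items, any number of which are marked. For $1\le a\le k/2$, the probability of drawing exactly $a$ marked items is at most $C/\sqrt a$.*

*Proof:* Suppose $pn'$ items are marked, and let $b(\cdot\,;N)$ be the mass function of $\mathrm{Bin}(N,p)$. The probability equals
$$
b(a;k)\,\frac{b(pn'-a;\,n'-k)}{b(pn';\,n')}.
$$
The largest atom of $\mathrm{Bin}(N,p)$ is $\Theta((1+Np(1-p))^{-1/2})$, and the denominator is such an atom. So the fraction is $\mathcal O(1)$. The factor $b(a;k)$ is largest at $p=a/k$, where it is $\mathcal O(a^{-1/2})$. ■

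Once its coin is fixed, test $i$ is a deterministic test with threshold $\tau_i\in\{\ell+1,u\}$. We call an algorithm *deterministic* when these coins and its own randomness are all fixed. Its pools $T_i$ and counts $S_i=|T_i\cap D|$ are then functions of $D$. By adding empty pools, we may assume that every stage has $t$ tests.

**Lemma 3.** *Consider a deterministic $r$-stage algorithm, and let $0<\epsilon<1/2$. There is a family $\mathcal G$ of defective sets with $\Pr[D\notin\mathcal G]\le C\epsilon$ such that, for every test $i$ and every $v\in[\tau_i/2,2\tau_i]$,*
$$
\Pr[D\in\mathcal G,\ S_i=v]\le C\,(t/\epsilon)^{r-1}/\sqrt\ell .
$$
*Here $C$ depends only on $r$.*

*Proof:* Let $k_s=\lfloor K(\epsilon/t)^{2s}\rfloor$ for $0\le s<r$. We may assume $k_{r-1}\ge1$, since otherwise the claimed bound exceeds $1$. Form $D_s$ by deleting $k_s$ uniformly random elements from $D$.

For $s\ge1$, simulate the first $s$ stages using only $D_s$. A pool $T$ with threshold $\tau$ is declared positive when
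$$
\frac{K}{K-k_s}\,|T\cap D_s|\ge\tau-\tfrac12. \tag{6}
$$
This gives a guess $\widetilde T_i(D_s)$ for each pool in the first $s+1$ stages. Let $\mathcal G_s$ consist of the sets $D$ for which the simulation gets all results of the first $s$ stages right with probability at least $3/4$. The pools of the first stage are fixed, so we let $\mathcal G_0$ contain every set.

We claim that, for each test $i$ in the first $s+1$ stages and each $v\in[\tau_i/2,2\tau_i]$,
$$
\Pr[D\in\mathcal G_s,\ S_i=v]\le C\sqrt{K/(k_s\tau_i)}. \tag{7}
$$
Put $\mu=k_sv/K$. The claim is trivial if $\mu<16$. Otherwise, fix $D\in\mathcal G_s$ with $S_i=v$. The number of deleted elements in $T_i$ has mean $\mu$ and variance at most $\mu$. So it lies in $[\mu/2,3\mu/2]$ with probability at least $3/4$. Hence, with probability at least $1/2$,
$$
|\widetilde T_i\cap(D\setminus D_s)|=v-|\widetilde T_i\cap D_s|\in[\mu/2,3\mu/2]. \tag{8}
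$$
Now condition on $D_s$ instead. The middle expression in (8) is then fixed, while $D\setminus D_s$ is a uniform $k_s$-subset of $[n]\setminus D_s$. Also $3\mu/2\le k_s/2$, because $u=o(K)$. By Lemma 2, the event (8) has probability at most $C/\sqrt\mu$. This proves (7).

Next we bound the probability of $\mathcal G_{s-1}\setminus\mathcal G_s$. Consider a true pool $T_i$ in the first $s$ stages. Given $D$, the left side of (6) has mean $S_i$ and variance at most $2k_sS_i/K$. So (6) gives the wrong result with probability at most
$$
e_i(D)=\min\Big\{1,\ \frac{2k_sS_i}{K(S_i-\tau_i+1/2)^2}\Big\}.
$$
If $S_i\notin[\tau_i/2,2\tau_i]$, then $e_i\le Ck_s/K\le C\epsilon/t$. For the other values of $S_i$, use (7) with $s-1$ and the inequality $\sum_{x\in\mathbb Z+1/2}\min(1,\sigma^2/x^2)\le C\sigma$. This gives
$$
\mathbb E\big[e_i\mathbf 1_{\mathcal G_{s-1}}\big]\le\frac{C\epsilon}{t}+C\sqrt{\frac{K}{k_{s-1}\tau_i}}\sqrt{\frac{k_s\tau_i}{K}}\le\frac{C\epsilon}{t}.
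$$
The first error of the simulation occurs on a true pool. Thus $D\notin\mathcal G_s$ implies $\sum_ie_i>1/4$. Markov's inequality now gives $\Pr[\mathcal G_{s-1}\setminus\mathcal G_s]\le C\epsilon$. Take $\mathcal G=\mathcal G_{r-1}$. ■

**Theorem 1.** *Under (3), for every fixed integer $r\ge1$ and fixed $\delta\in(0,1)$,*
$$
t_r(L,\delta)=\Theta\Big(L\log n+\big(\sqrt{\ell L}\,\log n\big)^{1/r}\Big).
$$
*The algorithm of Section III-A attains this order. With the random bits of its design stored in memory, it decodes its $t$ tests in time $\mathcal O(t\log n)$.*

*Proof:* **Upper bound.** By (4), the number of tests is
$$
\mathcal O(m+ML\log n)=\mathcal O(m+L\log n).
$$
A block takes time $\mathcal O(d2^d)$, and a bucket takes a further $\mathcal O(\log n)$ per bundle. This gives the decoding time. Lemma 1 handles false acceptances, so two kinds of failure remain.

(I) *No padding is centered.* The search loses $x^*$ with probability at most $r\eta$. Otherwise, some padding ends before $x^*$ at a distance between $(\lambda/2-\sqrt\lambda)\rho$ and $(\lambda/2+\sqrt\lambda)\rho$.

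Given $x^*$ in the initial interval, the $\ell$ smaller defectives form a uniform subset of $[x^*-1]$, of density $(1+\mathcal O(\ell^{-1/2}))/\rho$. Consider the two intervals of the above lengths that end at $x^*$. By Chebyshev's inequality, both hold $\lambda/2+\mathcal O(\sqrt\lambda)$ defectives, except with probability $\eta$. In that case the padding is centered.

(II) *Some padding is centered, but fewer than $L$ items are accepted.* Condition on an item of a cell being defective. It shares its bucket with probability $\mathcal O(\eta)$. The count of its cell has mean $\lambda+\mathcal O(1)$ and variance at most $\lambda$, and $\mathbb E\sum_bn_b(n_b-1)=\mathcal O(\eta\lambda)$. So the item is good with probability $1-\mathcal O(\eta)$. The implied constants here are absolute.

On average, the cells hold between $(3/2-o(1))L$ and $5L/2$ defectives. They hold at least $5L/4$ with probability $1-\mathcal O(1/L)$. By Lemma 1 and Markov's inequality, the probability that a centered padding exists and more than $L/4$ of these are missed is $\mathcal O(\eta)+o(1)$.

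For small $\eta$ and large $L$, the total failure probability is below $\delta$.

**Lower bound.** By averaging, it suffices to treat deterministic algorithms. Such an algorithm has at most $2^t$ outputs, and each is contained in $D$ with probability at most $(K/n)^L$. Hence $t=\Omega(L\log n)$. This settles the case $L>\ell/4$, so assume $L\le\ell/4$.

We show that success with few tests would compress $D$. On success, let $A\subseteq D$ be the output and let $R=D\setminus A$. Put $\alpha=(1-\beta)/3$, and let $A_0$ be a uniformly random subset of $A$ of size $s=\lfloor\alpha L\rfloor$. Estimate each count by
$$
\widehat S_i=|T_i\cap R|+\frac Ls\,|T_i\cap A_0|,
$$
omitting the second term if $s=0$. Then $|\widehat S_i-S_i|\le L$. However $A$ was chosen, we also have
$$
\mathbb E\big[e^{|\widehat S_i-S_i|/\sqrt L}\,\big|\,D\big]\le C. \tag{9}
$$
For $s\ge1$, Hoeffding's bound for sampling without replacement [21] gives (9) with $2e^{L/(8s)}\le2e^{1/(4\alpha)}$ on the right. For $s=0$, it holds because $L<1/\alpha$.

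Given $(R,A_0)$, define a probability distribution $Q$ on result sequences, one test at a time. The earlier results determine $T_i$, and hence $x=\widehat S_i-\tau_i+1/2$. Give a positive result probability $1$ if $x>L$, probability $0$ if $x<-L$, and probability $1/(1+e^{-x/\sqrt L})$ otherwise.

Let $\mathbf y$ be the true results, and let $d_i=|S_i-\tau_i+1/2|$. Test $i$ contributes nothing to $-\log Q(\mathbf y)$ if $d_i>2L$. Otherwise, since $\log(1+z)\le z$, it contributes at most
$$
e^{-d_i/\sqrt L}\,e^{|\widehat S_i-S_i|/\sqrt L}.
$$
Note that $d_i\le2L$ implies $S_i\in[\tau_i/2,2\tau_i]$. By (9) and Lemma 3,
$$
\mathbb E\big[-\log Q(\mathbf y);\ \text{success},\ D\in\mathcal G\big]\le Ct\sqrt L\cdot\frac{(t/\epsilon)^{r-1}}{\sqrt\ell}. \tag{10}
$$

On the other hand, $(R,\mathbf y)$ determines $D$, because $\mathbf y$ determines $A$. For each $(R,A_0)$, at most $n^{\alpha L}$ sequences have $Q(\mathbf y)\ge n^{-\alpha L}$. Therefore
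$$
\Pr\big[\text{success},\ Q(\mathbf y)\ge n^{-\alpha L}\big]\le\frac{\binom n{K-L}\,n^{s}\,n^{\alpha L}}{\binom nK}\le\Big(\frac{Kn^{2\alpha}}{n-K}\Big)^L=o(1).
$$
Applying Markov's inequality to (10), we obtain
$$
1-\delta\le o(1)+C\epsilon+\frac{C\epsilon^{1-r}\,t^r}{\sqrt{\ell L}\,\log n}.
$$
A small constant $\epsilon$ yields $t^r=\Omega(\sqrt{\ell L}\log n)$. ■

**Remark 1.** The converse uses only that $\ell<\tau_i\le u$. Any nondecreasing response on the gap is a mixture of such thresholds. So the lower bound also holds for all these responses, including the linear gap of [3].

**Example 1.** Under (3), let $\ell=n^a$ and $L=n^b$ with $0<b<a$. Then $\mathcal O(L\log n)$ tests suffice in $r$ stages if and only if $r\ge(a+b)/(2b)$. For $L=\ell^{1/5}$, exactly three stages are needed.

### C. The Leading Constant

Let $S$ be a random count, let $Y$ be its test result, and let $Q$ be the law of $Y$. For $0<\theta\le1/2$, define
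$$
J_\theta=\frac1\theta\Big(\mathbb E\big[(W(Y|S)/Q(Y))^\theta\big]-1\Big),\qquad J_0=I(S;Y).
$$
These are continuous functions of $a=\Pr[S>\ell]$ and $b=\Pr[S\ge u]$. Indeed, with $q=(a+b)/2$,
$$
J_0(a,b)=h(q)-(a-b)\log2,
$$
$$
1+\theta J_\theta(a,b)=\frac{b+2^{-1-\theta}(a-b)}{q^{\theta}}+\frac{1-a+2^{-1-\theta}(a-b)}{(1-q)^{\theta}}.
$$
By convexity, $J_\theta$ decreases to $J_0$ as $\theta\downarrow0$. Suppose that $S$ lies in one of the three ranges defining $f$ with probability $1-\zeta$. Then the formula at $\theta=1/2$ gives
$$
0\le J_\theta\le C\sqrt\zeta. \tag{11}
$$
Define
$$
\Gamma_\theta(\gamma)=\int_{\mathbb R}J_\theta\big(\Phi(x),\Phi(x-\gamma)\big)\,dx,\qquad \Gamma_\theta(\infty)=2\int_{\mathbb R}J_\theta(\Phi(x),0)\,dx .
$$
By (11) and dominated convergence, $\Gamma_\theta$ is positive and continuous on $[0,\infty]$, and $\Gamma_\theta\to\Gamma_0$ as $\theta\downarrow0$.

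Write $J_\theta(S|F)$ for $J_\theta$ evaluated at the conditional law of $S$ given $F$. The next lemma shows that its mean depends on how much variance $F$ leaves hidden, and not on how $F$ was chosen.

**Lemma 4.** *Let $L=\omega(1)$, $L=o(\ell)$ and $2(u-\ell)/\sqrt L\to\gamma\in[0,\infty]$, and fix $\theta\in[0,1/2]$. Let $S$ be a Bernoulli sum with mean $\mu\ge\ell/2$ and variance $(1+o(1))\mu$. Suppose that, given $F$, the variable $S$ is a Bernoulli sum with variance $(1+o(1))L/4$, uniformly in $F$. Then*
$$
\mathbb E\,J_\theta(S|F)=\frac{\sqrt L}{2}\,\Gamma_\theta(\gamma)\,\frac{\pi_\mu(\ell)+\pi_\mu(u)}2+o\big(\sqrt{L/\ell}\big).
$$

*Proof:* Put $\sigma=\sqrt L/2$ and $c=\mathbb E[S|F]$. Bernstein's inequality gives
$$
\Pr\big[|S-c|\ge x\sigma\,\big|\,F\big]\le Ce^{-x}. \tag{12}
$$
For $\tau\in\{\ell,u\}$, let $\nu_n$ be $\sqrt\ell/\sigma$ times the law of $(c-\tau)/\sigma$. The atoms of $S$ are $\mathcal O(\ell^{-1/2})$. Together with (12), this shows that $\nu_n$ gives uniformly bounded mass to all unit intervals.

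It suffices to work along subsequences on which, for both values of $\tau$, the measure $\nu_n$ converges vaguely to some $\nu$ and $\sqrt\ell\,\pi_\mu(\tau)$ converges to some $b_\tau$. For a smooth function $g$ of compact support, consider
$$
\frac{\sqrt\ell}{\sigma}\,\mathbb E\,g\Big(\frac{S-\tau}{\sigma}\Big).
$$
By (2) and $\sigma=o(\sqrt\ell)$, this tends to $b_\tau\int g$. By conditioning on $F$ and using the Berry–Esseen inequality and (12), it also tends to $\int(g*\varphi)\,d\nu$.

Hence $(\nu-b_\tau\,dx)*\varphi=0$. The measure $\nu-b_\tau\,dx$ is a tempered distribution, and the Fourier transform of $\varphi$ has no zeros. Therefore $\nu=b_\tau\,dx$.

By (11) and (12), $J_\theta(S|F)$ decays exponentially in the distance from $c$ to the nearer threshold, measured in units of $\sigma$. At bounded distances, the Berry–Esseen inequality lets us replace the conditional law by a Gaussian.

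If $\gamma<\infty$, then $b_\ell=b_u$, and $(\sqrt\ell/\sigma)\,\mathbb EJ_\theta(S|F)\to b_\ell\Gamma_\theta(\gamma)$. If $\gamma=\infty$, the two thresholds contribute separately. By the symmetry between the two test results, threshold $\tau$ contributes $b_\tau\Gamma_\theta(\infty)/2$. ■

**Theorem 2.** *Assume (3), $L=\omega(1)$, $L=o(\ell)$ and $\s{uL}{}\sqrt{uL}=o(\log n/\log\log n)$. Put*
$$
I^\star=\frac{\sqrt L}{2}\,\Gamma_0\Big(\frac{2(u-\ell)}{\sqrt L}\Big)\max_{\mu>0}\frac{\pi_\mu(\ell)+\pi_\mu(u)}2,\qquad t^\star=\frac{L\log(n/K)}{I^\star}.
$$
*Then, for every fixed $\delta\in(0,1)$,*
$$
(1-\delta-o(1))\,t^\star\le t_1(L,\delta)\le(1+o(1))\,t^\star .
$$
*In particular, $(1+o(1))t^\star$ non-adaptive tests are necessary and sufficient for vanishing error.*

*Proof:* Put $\Lambda=\log(n/K)=\Theta(\log n)$. We have $I^\star=\Theta(\sqrt{L/\ell})$, $L=o(\Lambda)$ and $u=o(\log^2n)$. Passing to subsequences, assume that $2(u-\ell)/\sqrt L\to\gamma\in[0,\infty]$.

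**Upper bound.** Fix $\epsilon>0$. Let $\mu^\star\in[\ell,u]$ attain the maximum, and put $\lambda=L+L^{2/3}$. Choose a set $V$ of $\lfloor\lambda n/K\rfloor$ items.

Use $M=\lceil\sqrt\ell\,\rceil$ bundles, each with $\lceil(1+3\epsilon)t^\star/M\rceil$ tests. Each bundle has its own padding, which contains each item outside $V$ independently with probability $(\mu^\star-\lambda/2)/(K-\lambda)$. Each test consists of its bundle's padding and a fresh uniformly random subset of $V$.

Let $A=D\cap V$ and $N=|A|$. With probability $1-o(1)$, the difference $|N-\lambda|$ is at most $L^{2/3}$ and is $o(\sqrt\ell)$. Fix such a $D$, and note that $N\ge L$.

The counts $O_1,\dots,O_M$ of the paddings are independent. Let $I_b$ be the mutual information between the count and the result of a test in bundle $b$, given the value of $O_b$. Lemma 4 with $F=O_b$ gives $\mathbb EI_b=(1+o(1))I^\star$. Since $0\le I_b\le1$ and $MI^\star\to\infty$, Chebyshev's inequality gives
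$$
\sum_bI_b=(1+o(1))MI^\star \tag{13}
$$
with probability $1-o(1)$. Fix paddings satisfying (13).

A *hypothesis* consists of a set $A'\subseteq V$ with $|A'|\ge L$, and a count in $\{0,\dots,u\}$ for each padding. Larger counts act like $u$. A hypothesis assigns a count $S_i'$ to each test. For $B\subseteq A'$, put
$$
\imath_B=\sum_i\log\frac{W(Y_i|S_i')}{\mathbb E_BW(Y_i|S_i')}.
$$
Here $\mathbb E_B$ averages over the inclusion bits of $B$ with $Y_i$ held fixed, and a zero numerator gives $-\infty$. The decoder looks for a hypothesis with $\imath_B\ge(1+\epsilon)|B|\Lambda$ for every nonempty $B\subseteq A'$. It outputs $L$ items of $A'$.

Suppose $A'\not\subseteq A$, and take $B=A'\setminus A$. The inclusion bits of $B$ are independent of the results and of all other inclusion bits, so $\mathbb Ee^{\imath_B}\le1$. The probability that any such hypothesis passes is at most
$$
2^N(u+1)^M\sum_{k\ge1}\big(|V|\,e^{-(1+\epsilon)\Lambda}\big)^k=e^{-\epsilon\Lambda+o(\Lambda)}=o(1).
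$$

It remains to check that the true hypothesis passes. Let $X_1,\dots,X_N$ be the inclusion bits of $A$ in one test. By independence and symmetry, $I(X_k;Y|X_1,\dots,X_{k-1})$ is nondecreasing in $k$. Hence the last $k$ bits carry at least a fraction $k/N$ of the total information. By (13), every $B\subseteq A$ of size $k$ satisfies
$$
\mathbb E\,\imath_B\ge(1+2\epsilon)k\Lambda .
$$
Each summand $Z$ of $\imath_B$ lies in $[-\log2,\,k\log2]$ and satisfies $\mathbb Ee^{-Z}\le1$. Since $z+e^{-z}-1\ge z^2/(2+|z|)$, we get $\mathbb EZ^2\le3k\,\mathbb EZ$. By Bernstein's inequality, the condition for $B$ fails with probability $e^{-\Omega(\Lambda)}$. There are only $2^N=e^{o(\Lambda)}$ sets $B$, which completes the upper bound.

**Lower bound.** By averaging, fix a design and a deterministic decoder with error at most $\delta$. The coins of the tests remain random. We may assume $t\le t^\star=o(\log^2n)$.

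*Step 1: independent defectives.* With probability $1-o(1)$, all pools with more than $(n/K)\log^3n$ items test positive. We replace them by empty pools and let the decoder assume those results. Let $U$ be the union of the pools, enlarged to $[n]$ if it has more than $n/2$ items. Then $|U|K/n\le2\log^5n$.

An output item outside $U$ is defective with probability at most $2K/n$. So the event $E$ that the output lies in $D\cap U$ has probability at least $1-\delta-o(1)$. This event depends only on $D\cap U$ and the coins.

Now replace $D$ by independent uniform items $\xi_1,\dots,\xi_K$, counted with multiplicity. We call their indices *labels*. The number of defectives in $U$ changes from hypergeometric to binomial, at total variation cost $\mathcal O(K/n)$ [22]. A repetition inside $U$ has probability at most $K^2|U|/n^2=o(1)$. Thus we still have $\Pr[E]\ge1-\delta-o(1)$.

On $E$, let $\mathcal A\subseteq[K]$ contain the smallest label of each output item. Otherwise let $\mathcal A=\emptyset$. Let $\omega_0$ record which labels fall in $U$. By Jensen's inequality,
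$$
H(\mathcal A|\omega_0)\le L\log(1+2\log^5n)=\mathcal O(L\log\log n). \tag{14}
$$

*Step 2: decoupling the decoder's choice from one test.* Choose an integer $m=o(\Lambda)$ such that $\sqrt{\ell L}\log\log n=o(m)$. Theorem 1 gives $t>m$. Put the tests in a uniformly random order. All information quantities below are conditioned on this order.

Let $\omega_i$ consist of the result of test $i$ and the set of labels in its pool. By (14) and the chain rule, there is a $k<m$ with
$$
I(\mathcal A;\omega_{k+1}\,|\,\omega_0,\dots,\omega_k)=\mathcal O\Big(\frac{L\log\log n}{m}\Big)=o\big(\sqrt{L/\ell}\big). \tag{15}
$$
The *type* of a label records its membership in $U$ and in the first $k$ pools.

*Step 3: a predictor with fixed hidden variance.* For each test $i>k$, reveal information in the following order.

1. Reveal the types of the labels, one at a time.
2. For the labels outside $\mathcal A$, reveal one at a time whether they lie in the pool.

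At each moment, model the count as a Bernoulli sum. Each label enters with its prior probability of lying in the pool, conditioned on what has been revealed about that label. Stop as soon as the variance of this sum is at most $L/4$. This must happen, since at most $L$ labels are unresolved at the end. Let $Q_i$ be the law of the test result under the stopped model.

One step changes the variance by at most $1/4$. So if the initial variance exceeds $L/4$, the stopped variance lies in $[(L-1)/4,\,L/4]$.

For $i\le k$, the types determine $S_i$, and we set $Q_i=W(\cdot|S_i)$. Define
$$
\imath=\sum_i\log\frac{W(Y_i|S_i)}{Q_i(Y_i)}.
$$

*Step 4: bounding $\mathbb E\,\imath$ from below.* Fix the order. The distribution $\prod_iQ_i$ depends only on $\mathcal A$, the items $\xi_a$ with $a\notin\mathcal A$, and the types of the labels in $\mathcal A$.

On $E$, there are $\binom KL$ choices of $\mathcal A$ and at most $2^{mL}$ choices of these types. Each result sequence then allows at most $L!$ values of $(\xi_a)_{a\in\mathcal A}$. Summing over all of these gives
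$$
\mathbb E[e^{-\imath}\mathbf 1_E]\le\binom KL2^{mL}L!\,n^{-L}\le e^{-(1-o(1))L\Lambda}.
$$
Also $\mathbb E[e^{-\imath}\mathbf 1_{E^c}]\le1$, because on $E^c$ the predictor depends only on the $\xi_a$. Jensen's inequality on $E$ and on $E^c$ yields
$$
\mathbb E\,\imath\ge(1-\delta-o(1))L\Lambda-\log2. \tag{16}
$$

*Step 5: bounding $\mathbb E\,\imath$ from above.* Let $Z$ be the term of $\imath$ for test $k+1$. By symmetry, $\mathbb E\,\imath=(t-k)\,\mathbb EZ$.

Let $P_0$ be the law that keeps the conditional marginals of $\mathcal A$ and $\omega_{k+1}$ in (15), but makes them conditionally independent. The divergence of the true law from $P_0$ equals the left side of (15).

Under $P_0$, given the order and all the types, $\mathcal A$ is independent of $\omega_{k+1}$. Let $F$ be the information revealed when Step 3 stops, including $\mathcal A$ if the second phase was reached. Under $P_0$, the stopped model is therefore the true conditional law of $S_{k+1}$ given $F$. For fixed $\theta\in(0,1/2]$, the variational inequality for divergence gives
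$$
\theta\,\mathbb EZ\le o\big(\sqrt{L/\ell}\big)+\log\mathbb E_0e^{\theta Z}\le o\big(\sqrt{L/\ell}\big)+\theta\,\mathbb E_0J_\theta(S_{k+1}|F).
$$

Given the order, $S_{k+1}$ is binomial with some mean $\mu$. If $\mu\notin[\ell/2,2u]$, then (11), Jensen's inequality and a Chernoff bound give $\mathbb E_0J_\theta=e^{-\Omega(\ell)}$. Otherwise Lemma 4 applies, by the variance guarantee in Step 3. Applying it to the worst order for each $n$, we obtain
$$
\mathbb E\,\imath\le t\Big(\frac{\Gamma_\theta(\gamma)}{\Gamma_0(\gamma)}+o(1)\Big)I^\star .
$$
Comparing this with (16) and letting $\theta\downarrow0$ proves the lower bound. ■

**Remark 2.** Numerical integration gives $\Gamma_0(0)\approx1.806$ and $\Gamma_0(\infty)\approx1.096$. In the range of Theorem 2, the constant changes at two scales of the gap:

| Gap | Limit of $t^\star\big/\big(\sqrt{\ell L}\,\log(n/K)\big)$ |
|---|---|
| $u-\ell\ll\sqrt L$ | $\sqrt{8\pi}/\Gamma_0(0)\approx2.78$ |
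| $\sqrt L\ll u-\ell\ll\sqrt\ell$ | $\sqrt{8\pi}/\Gamma_0(\infty)\approx4.57$ |
| $u-\ell\gg\sqrt\ell$ | $2\sqrt{8\pi}/\Gamma_0(\infty)\approx9.15$ |

At the first scale, the fluctuations of the wanted defectives stop spanning the gap. At the second, the fluctuations of the padding stop reaching both thresholds.

## IV. Conclusion

For $K=\mathcal O(n^\beta)$, $\ell=\omega(1)$ and $u=o(K)$, we determined the order of the number of stochastic threshold tests needed to find $L\le K/2$ defectives, at fixed error probability and in any fixed number of stages. A decoder running in time nearly linear in the number of tests attains it. For one stage, vanishing error, $L=\omega(1)$ and $L=o(\ell)$, we also found the exact constant, but only when $\sqrt{uL}=o(\log n/\log\log n)$. It remains open whether the same constant holds for larger thresholds, and whether a fast decoder can reach it.
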